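\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\asat}{\alpha_{\mathrm{sat}}}
\newcommand{\aalg}{\alpha_{\mathrm{alg}}}

\begin{document}
\title{The Threshold for Stable Algorithms in Random Industrial SAT with Large Clause Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
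In the model of random industrial SAT of Barak-Pelleg, Berend and Saunders, the $n$ variables are divided into communities, and a clause consists of parts taken from distinct communities. We ask up to what density a solution can be found, given the communities. We assume that both the number and the size of the communities tend to infinity, and that the parts are large. For a single clause type with $\ell$ parts, this means that each part has at least a large constant times $\ln(2\ell)$ literals.

For clauses of length $k$ meeting $\bar\ell$ communities on average, the answer for stable algorithms is asymptotically $2^k\ln 2/\bar\ell$. Below this density, if the communities have size $O(\ln n)$, a stable polynomial-time algorithm satisfies all but $o(n)$ clauses. It satisfies all of them if every clause meets at least two communities. Above this density, every stable algorithm violates linearly many clauses. Here ``stable'' means that resampling one clause changes $o(n)$ output bits on average, which includes normalized polynomials of degree $o(n)$.

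When every clause meets at least two communities, the satisfiability threshold is asymptotically $2^k\ln 2$. The ratio of the two thresholds is then $\bar\ell$, which may be as small as $2$. It is not determined by the modularity.
\end{abstract}

\section{Introduction}

An instance of $k$-SAT is a conjunction of $m$ clauses over $n$ Boolean variables, each clause being a disjunction of $k$ literals. It is SAT if some assignment satisfies all clauses, and UNSAT otherwise. In random $k$-SAT the clauses are independent and uniform, and the main parameter is the \emph{density} $\alpha=m/n$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

Two densities have received most of the attention. The first is the satisfiability threshold, which equals $2^k\ln2-O(k)$ \cite{AP}. Its existence for every $k$ was recently proved by Carenini \cite{Car}; for its value, see \cite{AV}. The second is the density up to which solutions can be found efficiently. Coja-Oghlan's algorithm \cite{CO} reaches $(1-o_k(1))2^k\ln k/k$. Bresler and Huang \cite{BH} showed that low-degree polynomials fail at about $4.911$ times this density, and Huang and Sellke \cite{HS} proved that there the success probability of degree $o(n)$ tends to $0$. For such algorithms, the two densities differ by a factor of order $k/\ln k$.

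Industrial instances are often much easier than random ones. A common explanation is that their variables fall into communities \cite{AGL}, and the \emph{modularity}, which measures the strength of these communities, is correlated with the performance of solvers \cite{New}. Gir\'aldez-Cru and Levy \cite{GL} proposed a random model in which a clause either lies in one community or has all its variables in distinct communities. Barak-Pelleg, Berend and Saunders \cite{BBS} generalized it by letting a clause take $k_1,\ldots,k_\ell$ variables from $\ell$ communities. They studied satisfiability, and found that single-community clauses make the threshold vanish when the communities are small.

The intermediate clause types of \cite{BBS}, such as $(k/2,k/2)$, suggest a question which, as far as we know, has not been asked. \emph{How does the way in which clauses are split among communities affect the density up to which solutions can be found?} A small community can be searched exhaustively. However, with type $(k/2,k/2)$ no clause lies inside a community, and the communities are joined by a random graph, so the instance does not decompose.

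We answer the question for stable algorithms, when the parts of the clauses are large and there are many communities of growing size. The factor $k/\ln k$ is then replaced by the mean number of communities that a clause meets. For instance, take type $(k/2,k/2)$, with $k$ large, and communities of size $\ln n$. Solutions exist up to density about $2^k\ln2$, a stable polynomial-time algorithm finds them up to half this density, and no stable algorithm does substantially better.

Earlier rigorous work on the complexity of SAT with communities concerns resolution lower bounds \cite{MFS,Li}, or worst-case instances whose communities are connected in a tree-like way \cite{GSz}. It is also known that arranging the variables along a chain makes random formulas easier for unit clause propagation \cite{AHMU}. The closest analogue of our result is due to Dhawan and Wang \cite{DW}, who extended a theorem of Wein \cite{Wein} on independent sets to random $r$-uniform hypergraphs. Their gap amounts to a factor of $r$ in the average degree. Informally, the assignments to a community play the role of their vertices. This is not a reduction, since nearby assignments to a community violate nearly the same clauses.

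Our algorithm starts like greedy colouring \cite{GM} and ends with a repair step. Its analysis uses the weighted second moment method of \cite{AP}, with weights whose low Fourier levels all vanish. The impossibility proof uses the overlap gap method of Gamarnik and Sudan \cite{GS}. We take the sequence of solutions from \cite{Wein}, the use of conditional entropy from \cite{BH}, and the use of a reversible chain of instances from \cite{HS}. Its main new ingredient is Lemma~\ref{lem:new}, which converts entropy into constraints at the optimal rate.

Section~\ref{sec:model} describes the model and the class of algorithms. Section~\ref{sec:results} contains the results, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:concl} some open questions.

\section{The Model and the Class of Algorithms}\label{sec:model}

We use the notation of \cite{BBS}. The $n=Bh$ variables are divided into communities $\C_1,\ldots,\C_B$ of size $h$. A \emph{type} is a tuple $\K=(k_1,\ldots,k_\ell)$ of positive integers, and its length is $|\K|=k_1+\cdots+k_\ell$. To draw a clause of type $\K$, choose a uniform ordered tuple of $\ell$ distinct communities, choose $k_j$ distinct variables uniformly from the $j$-th of them, and give the variables independent uniform signs. Denote the law of this clause by $P_{\K}$. The disjunction of the literals taken from one community is a \emph{part} of the clause.

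Fix types $\K_1,\ldots,\K_T$ and positive weights $p_t$ of sum $1$, and put $P=\sum_tp_tP_{\K_t}$. An instance in $F(n,m,B,P)$ is a sequence of $m$ independent clauses of law $P$. Throughout, $P$ and $\alpha=m/n>0$ are fixed, and
\[
h\to\infty,\qquad B\to\infty,
\]
each arbitrarily slowly. Let $\ell_t$ be the number of parts of $\K_t$, let $s_t$ be the size of its smallest part, and put $L=\max_t\ell_t$ and $k=\max_t|\K_t|$.

\begin{definition}
The measure $P$ is \emph{$\kappa$-coarse} if $\ell_ts_t\ge\kappa L\ln(2L)$ for every $t$.
\end{definition}

In particular, all parts of a $\kappa$-coarse measure have size at least $\kappa\ln(2L)$. For $T=1$ this is the whole condition. If every type has length $k$ and equal parts, the condition reads $k\ge\kappa L\ln(2L)$, so that $L$ may be of order $k/\ln k$. The type $(1,\ldots,1)$ of \cite{GL} is excluded.

Assignments are viewed as elements of $\{\pm1\}^n$, with Hamming distance $\dist$. An \emph{algorithm} is a map $A$ from instances to assignments. It may depend on $n$, $P$, the communities and an independent random seed.

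\begin{definition}
Let $\I$ be a random instance, and let $\I'$ be obtained by resampling one uniformly chosen clause of $\I$. An algorithm $A$ is \emph{stable} if
$\E\,\dist(A(\I),A(\I'))=o(n)$,
the same seed being used in both runs.
\end{definition}

This is a form of average sensitivity \cite{VY}. It places no restriction on the running time.

\begin{example}
Let $g$ map instances to $\mathbb R^n$, with $\E\|g\|_2^2=O(n)$. Suppose that $g$ has degree $\Delta$, namely that it is a sum of functions of at most $\Delta$ clauses each. The Efron--Stein decomposition gives $\E\|g(\I)-g(\I')\|_2^2\le 2\Delta\,\E\|g\|_2^2/m=O(\Delta)$. As in \cite{HS}, round each coordinate by comparing it with an independent uniform point of $[-1,1]$. The rounded outputs are at expected distance $O(\sqrt{n\Delta})$. Hence this algorithm is stable whenever $\Delta=o(n)$.
\end{example}

\section{The Main Results}\label{sec:results}

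Put
\[
\asat=\frac{\ln2}{\sum_tp_t2^{-|\K_t|}},\qquad
\aalg=\frac{\ln2}{\sum_tp_t\ell_t2^{-|\K_t|}}.
\]
If all types have length $k$, then $\asat=2^k\ln2$ and $\aalg=2^k\ln2/\bar\ell$, where $\bar\ell=\sum_tp_t\ell_t$.

\emph{In all statements below, $0<\eps<1$ is arbitrary, $\kappa$ is a sufficiently large constant depending only on $\eps$, the measure $P$ is $\kappa$-coarse, and $\I$ is a random instance in $F(n,\alpha n,B,P)$.}

If there is a single-community type and $h=o(\ln n)$, then $\I$ is UNSAT w.h.p.\ at every density \cite[Theorem 3.2]{BBS}. Exact solutions therefore require some further assumption, and we use the following one:
\begin{equation}
\ell_t\ge2\ \text{ for all }t,\qquad\text{or}\qquad h\ge n^{\eps}.\tag{$*$}
\end{equation}

We first locate the satisfiability threshold.

\begin{thm}\label{thm:sat}
\begin{description}
\item[(a)] If $\alpha>\asat$, then $\I$ is UNSAT w.h.p.
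\item[(b)] If $\alpha\le(1-\eps)\asat$, then w.h.p.\ some assignment violates only $o(n)$ clauses. If $(*)$ holds as well, then $\I$ is SAT w.h.p.
\end{description}
\end{thm}

The next two theorems are the main result. Algorithm~1 is described below.

\begin{thm}\label{thm:alg}
Let $\alpha\le(1-\eps)\aalg$.
\begin{description}
\item[(a)] Algorithm~1 runs in expected time $2^hn^{O(1)}$, and w.h.p.\ its output violates only $o(n)$ clauses. If $(*)$ holds, then w.h.p.\ its output satisfies $\I$.
\item[(b)] If $h=n^{o(1)}$, then Algorithm~1 is stable.
\end{description}
\end{thm}

\begin{thm}\label{thm:hard}
Let $\alpha\ge(1+\eps)\aalg$. There exists a $\delta=\delta(\eps,L)>0$ such that the output of any stable algorithm violates at least $\delta n$ clauses w.h.p.
\end{thm}

\begin{rem}
Suppose that all types have length $k$. The modularity of the partition into communities tends to the probability that two random literals of a clause belong to the same part. Table~\ref{tab} shows that it does not determine the threshold. The third row has almost twice the modularity of the first, but its threshold is five times lower.
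\end{rem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
$P$ & modularity as $k\to\infty$ & $\aalg/\asat$\\\hline\hline
$P_{(k/2,k/2)}$ & $1/2$ & $1/2$\\\hline
$P_{(k/\ell,\ldots,k/\ell)}$ & $1/\ell$ & $1/\ell$\\\hline
$P_{(k-9\sqrt k,\sqrt k,\ldots,\sqrt k)}$ & $1$ & $1/10$\\\hline
$pP_{(k)}+(1-p)P_{(k/2,k/2)}$ & $(1+p)/2$ & $1/(2-p)$\\\hline
\end{tabular}
\caption{The ratio of the thresholds for several measures.}\label{tab}
\end{table}

To describe the algorithm, let $R=\lceil2^{k+2}L/\eps\rceil$, and divide the communities as evenly as possible into \emph{rounds} $1,\ldots,R$. A clause \emph{closes} in the last round in which it has a part. A formula on $h$ variables is \emph{robust} if every assignment to any two of the variables extends to a satisfying assignment.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Draw $m'\sim\Po\bigl((1-\eps/2)\aalg n\bigr)$. Append independent clauses of law $P$, or delete clauses from the end, so that exactly $m'$ clauses remain.
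\item Construct an assignment $\sigma$ round by round. For each $\C_i$ of round $r$, consider the clauses that meet $\C_i$, close in round $r$, and have no true part in an earlier round. Let $\D_i$ consist of their parts in $\C_i$. Give $\C_i$ the lexicographically first solution of $\D_i$, or the all-true assignment if there is none.
\item Let $\G_i$ consist of the parts in $\C_i$ which are, under $\sigma$, the only true part of their clause. Call $\C_i$ \emph{good} if $\D_i\cup\G_i$ is robust, and \emph{bad} otherwise. Let $U$ be the set of all communities met by those clauses that meet a bad community.
\item Hand each clause having at least two parts in $U$ to one of its communities in $U$, so that no community receives more than two clauses. If this is impossible, return $\sigma$.
\item Reassign each $\C_i\in U$ so as to satisfy its parts of the clauses handed to it and, if it is good, also $\G_i$. Return the result.
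\end{enumerate}

Step~5 is always possible, since from two parts one can choose literals on distinct variables. The analysis relies on the following lemma. A \emph{uniform Poisson formula} contains, independently for each $w$, a $\Po(\lambda_w)$ number of independent uniform clauses of length $w$. Its \emph{load} is $\sum_w\lambda_w2^{-w}$.

\begin{lem}\label{lem:robust}
Consider a uniform Poisson formula on $h$ variables, whose clause lengths are sizes of parts of $P$ and whose load is at most $(1-\eps/4)h\ln2$. It is robust with probability $1-O(h^{-10-1/\eps})$.
\end{lem}

\section{Proofs}\label{sec:proofs}

Implicit constants may depend on $\eps$, $P$ and $\alpha$. We write $H$ for the binary entropy function, with natural logarithms. For $z\in\{\pm1\}^h$, let $e_a(z)$ be the average of $\prod_{v\in J}z_v$ over all sets $J$ of $a$ coordinates. If $z$ is uniform and $a\ge1$, orthogonality gives
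\begin{equation}\label{eq:orth}
\E e_a(z)=0,\qquad \E e_a(z)^2=\binom ha^{-1}.
\end{equation}
The next estimate is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:exp}
For every $0<\gamma_0<\ln2$ and $M>0$ there is a $d\ge4$ such that, for every fixed $a\ge d$ and uniform $z\in\{\pm1\}^h$,
\[
\E\exp\bigl(\gamma_0h|e_a(z)|\bigr)=1+O(h^{-M}).
\]
\end{lem}

Put
\[
\gamma=(1-\eps/8)\ln2,\qquad\gamma_0=(1-\eps/16)\ln2,\qquad M=12+1/\eps,
\]
and take $d=d(\eps)$ from the lemma. Let $\nu_w=\sum_{a\ge d}\binom wa$. Every part size $w$ is at least $\kappa\ln(2L)$. Thus, for large $\kappa$, we have $w\ge4d$ and, by Hoeffding's inequality,
\begin{equation}\label{eq:nu}
\nu_w\ge(1-e^{-w/8})2^w\ge\Bigl(1-\frac{\eps}{8L}\Bigr)2^w.
\end{equation}

For a part $D$ of size $w$, viewed as a set of literals, define
\[
\phi_D(\sigma)=\frac1{\nu_w}\sum_{J\subseteq D,\ |J|\ge d}(-1)^{\#\{\text{literals of $J$ true under }\sigma\}}.
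\]
For a clause $C$, let $\phi_C$ be the product of $\phi_D$ over its parts. If $\sigma$ violates $C$, then $\phi_C(\sigma)=1$. Let $D$ be a uniform part of size $w$ in $\C_i$, and let $z_i$ be the restriction to $\C_i$ of the coordinatewise product $z=\sigma\sigma'$. Averaging over the signs and then over the variables, we get
\begin{equation}\label{eq:pair}
\E\phi_D(\sigma)=0,\qquad
\E\phi_D(\sigma)\phi_D(\sigma')=\frac1{\nu_w}\sum_{a\ge d}\frac{\binom wa}{\nu_w}\,e_a(z_i).
\end{equation}
The last sum is a convex combination of the numbers $e_a(z_i)$.

Now take a formula with a $\Po(\lambda)$ number of independent, identically distributed clauses with uniform signs. For a set $S$ of assignments, put $Z=\sum_{\sigma\in S}\prod_C(1-\phi_C(\sigma))$. If $Z\ne0$, then $S$ contains a solution. The identity $\E\prod_Cg(C)=\exp(\lambda\,\E(g(C)-1))$ yields
\begin{equation}\label{eq:mom}
\E Z=|S|,\qquad
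\frac{\E Z^2}{(\E Z)^2}=\frac1{|S|^2}\sum_{\sigma,\sigma'\in S}\exp\bigl(\lambda\,\E\phi_C(\sigma)\phi_C(\sigma')\bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
View each clause as a single part. Let $S$ consist of the assignments with prescribed values at two given variables. By \eqref{eq:nu}, $\sum_w\lambda_w/\nu_w\le\gamma h$. Hence, by \eqref{eq:pair}, the exponent in \eqref{eq:mom} is at most $\gamma h$ times a fixed convex combination of the numbers $|e_a(z)|$, $d\le a\le k$. Here $z$ is uniform, conditioned on an event of probability $1/4$. By Chebyshev's inequality, convexity and Lemma~\ref{lem:exp},
\[
\Pr(Z=0)\le\frac{\E Z^2}{(\E Z)^2}-1\le4\max_{d\le a\le k}\E\bigl(e^{\gamma h|e_a(z)|}-1\bigr)=O(h^{-M}),
\]
where the last expectation is unconditioned. There are fewer than $2h^2$ choices of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
(a) As in \cite[Proposition 3.1]{BBS}, count solutions. Their expected number is $2^n(1-\sum_tp_t2^{-|\K_t|})^{\alpha n}$, which tends to $0$.

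(b) Take first $\Po(\lambda)$ clauses of law $P$, where $\lambda=(1-\eps/2)\asat n$, and let $S=\{\pm1\}^n$. By \eqref{eq:pair}, the exponent in \eqref{eq:mom} is a non-negative combination of boundedly many functions of the form
\[
\Psi(z)=\frac1{B(B-1)\cdots(B-\ell+1)}\sum_{i_1,\ldots,i_\ell\text{ distinct}}\ \prod_{j=1}^\ell e_{a_j}(z_{i_j}),
\]
where $\ell\in\{\ell_1,\ldots,\ell_T\}$ and $d\le a_j\le k$. By \eqref{eq:nu}, the sum of the coefficients is at most $(1-\eps/2)n\ln2/(1-\eps/8)\le\gamma n$. By convexity,
\begin{equation}\label{eq:ratio}
\E Z^2/(\E Z)^2\le\max\Bigl\{1,\ \max_\Psi\E e^{\gamma n\Psi(z)}\Bigr\},
\end{equation}
where $z_1,\ldots,z_B$ are independent and uniform.

If $\ell=1$, Lemma~\ref{lem:exp} gives $\E e^{\gamma n\Psi}\le\exp(O(Bh^{-M}))$. This is always $e^{o(n)}$, and it is $1+o(1)$ if $h\ge n^\eps$.

Let $\ell\ge2$. We claim that $\E e^{\gamma n\Psi}\to1$. Put $g_j=B^{-1}\sum_ie_{a_j}(z_i)$. Expand $\prod_jg_j$ as an average over all tuples $(i_1,\ldots,i_\ell)$. For each value of $i_1$, the proportion of tuples with a repetition is at most $\ell^2/B$. Since $|e_a|\le1$, it follows that
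\[
n|\Psi|\le(1+o(1))(X_1+X_2),\qquad X_1=n\max\{g_1^2,g_2^2\},\quad X_2=\frac{\ell^2h}B\sum_i|e_{a_1}(z_i)|.
\]
By \eqref{eq:orth}, both $\E X_1$ and $\E X_2$ tend to $0$, so that $e^{\gamma n\Psi}\to1$ in probability. It remains to check uniform integrability.

For fixed $\theta>0$ and large $B$, Jensen's inequality gives
\[
\E e^{\theta X_2}=\bigl(\E e^{\theta\ell^2h|e_{a_1}|/B}\bigr)^B\le\bigl(\E e^{\gamma_0h|e_{a_1}|}\bigr)^{\theta\ell^2/\gamma_0}=O(1).
\]
For $|x|\le1$ and large $h$, expanding the exponential and using $\E e_a=0$, we obtain
\[
\E e^{x\gamma_0he_a}\le1+x^2\,\E\bigl(e^{\gamma_0h|e_a|}-1\bigr)\le e^{x^2}.
\]
By Markov's inequality, $\Pr(|g_j|\ge x)\le2e^{-\gamma_0nx^2+Bx^2}$ for $0\le x\le1$. As $|g_j|\le1$, this gives $\Pr(X_1\ge y)\le4e^{-(\gamma_0-1/h)y}$ for all $y\ge0$. Since $\gamma<\gamma_0$, H\"older's inequality shows that $e^{\gamma n\Psi}$ has a bounded moment of some order greater than $1$. This proves the claim.

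Now $\Pr(Z\ne0)\ge(\E Z)^2/\E Z^2$, and $\Pr(\Po(\lambda)<\alpha n)=e^{-\Omega(n)}$. By \eqref{eq:ratio}, $\I$ is SAT with probability $1-o(1)$ under $(*)$, and with probability at least $e^{-o(n)}$ in general. Let $V^*$ be the least number of clauses of $\I$ violated by an assignment. The bounded differences inequality gives $\Pr(V^*=0)\le\exp(-2(\E V^*)^2/m)$, and therefore $\E V^*=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) Steps 2, 3 and 5 are exhaustive searches within communities, and Step~4 is a bipartite matching problem. This gives the running time. After Step~1 the instance contains $\I$ w.h.p., and the multiplicities of the possible clauses are independent Poisson variables. We work with this instance.

We first show that
\begin{equation}\label{eq:bad}
\Pr(\C_i\text{ is bad})=O(h^{-10-1/\eps}).
\end{equation}
Let $\C_i$ belong to round $r$. For a fixed assignment $\xi$, consider the possible clauses that meet $\C_i$ and all of whose parts outside round $r$ are false under $\xi$. Let $Y(\xi)$ be the set of those closing in round $r$, and $Y'(\xi)$ the set of those closing later. For each of these two sets, take the clauses of the instance that lie in it. Their parts in $\C_i$ form a uniform Poisson formula, whose law does not depend on $\xi$ because the signs are uniform.

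Suppose a clause of type $\K_t$ has a given part, of size $w$, in $\C_i$. Another of its parts lies in round $r$ with probability at most $L/R$. Thus it belongs to $Y(\xi)\cup Y'(\xi)$ with probability at most $2^{w-|\K_t|}+L/R\le(1+\eps/4)2^{w-|\K_t|}$. The sum of the two loads is therefore at most
\begin{equation}\label{eq:load}
\frac{(1-\eps/2)\aalg n}B\,(1+\eps/4)\sum_tp_t\ell_t2^{-|\K_t|}\le(1-\eps/4)h\ln2.
\end{equation}

We must pass from a fixed $\xi$ to the assignment $\sigma$ of Step~2. Say that a possible clause is \emph{examined} in a round if it closes in that round and has no true part in an earlier one. Step~2 depends only on the multiplicities of examined clauses. No clause is examined twice, and the set examined in a round is determined by the multiplicities found before. Hence, after each round, the multiplicities not yet examined are still independent Poisson variables with their original means.

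The set $Y(\sigma)$ is determined before round $r$ and examined in round $r$. Consequently, $\D_i$ has the law of the first of the two formulas above. A part in $\G_i$ comes either from a clause of $Y(\sigma)$, in which case it is in $\D_i$, or from a clause of $Y'(\sigma)$. In the latter case the clause has a true part before its closing round, and so it is never examined. Condition on all of Step~2, and replace the examined multiplicities in $Y'(\sigma)$ by independent copies. The clauses of $Y'(\sigma)$ then yield a formula $\D_i'$, whose conditional law is that of the second formula above. Thus $\D_i'$ is independent of $\D_i$, and $\D_i\cup\G_i\subseteq\D_i\cup\D_i'$. Robustness passes to subformulas, so \eqref{eq:load} and Lemma~\ref{lem:robust} give \eqref{eq:bad}.

The number of clauses meeting $\C_i$ has second moment $O(h^2)$. By \eqref{eq:bad} and the Cauchy--Schwarz inequality,
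\begin{equation}\label{eq:U}
\E\,\#\{\text{clauses meeting a bad community}\}=O(Bh^{-4}),\qquad\E|U|=O(Bh^{-4}).
\end{equation}
In particular, $|U|\le Bh^{-3}$ w.h.p.

Next we show that Step~4 succeeds w.h.p. For a fixed set of $u$ communities, the number of clauses having at least two parts in it is Poisson with mean $O(hu^2/B)$. The probability that this number is at least $2u$ for some set of size $1\le u\le Bh^{-3}$ is at most
\[
\sum_{1\le u\le Bh^{-3}}\Bigl(\frac{eB}u\Bigr)^u\Bigl(O\Bigl(\frac{hu}B\Bigr)\Bigr)^{2u}\le\sum_{u\ge1}\bigl(O(1/h)\bigr)^u=o(1).
\]
So w.h.p.\ any $j$ of the clauses in Step~4 meet together at least $j/2$ communities of $U$. Hall's theorem provides the required allocation.

Suppose that Step~4 succeeds. A clause with at least two parts in $U$ is satisfied by the community that receives it. Consider a clause which has at most one part in $U$ and meets no bad community. It is satisfied by $\sigma$, because $\D_i$ is satisfiable for good $\C_i$. If it has a true part outside $U$, it remains satisfied. Otherwise, its only true part belongs to $\G_i$ for a good $\C_i\in U$, and Step~5 keeps this part true.

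A clause meeting a bad community has all its parts in $U$. Hence the only clauses that the output can violate are single-community clauses in bad communities. By \eqref{eq:U}, there are $o(n)$ of these w.h.p. There are none if all $\ell_t\ge2$. If $h\ge n^\eps$, then by \eqref{eq:bad} there is w.h.p.\ no bad community.

(b) By \eqref{eq:U}, in each of the two runs Step~5 changes $O(nh^{-4})=o(n)$ variables on average. It remains to compare the outcomes of Step~2. Join two communities if some clause other than the resampled one meets both. By induction on the round, the outcomes can differ only within distance $R$ of the at most $2L$ communities of the old and the new clause. These two clauses are independent of the others. A shortest path uses distinct clauses, and a clause meets two given communities with probability $O(B^{-2})$. Counting paths, we see that the expected number of communities within distance $R$ of a given one is $O((n/B)^R)=O(h^R)$. The expected distance between the outcomes is thus $O(h^{R+1})=o(n)$.
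\end{proof}

For the proof of Theorem~\ref{thm:hard}, put
\[
\eta=\frac\eps{40},\qquad\beta=\frac\eta L,\qquad Q=1+\Bigl\lceil\frac2{\eps\beta}\Bigr\rceil,\qquad\Lambda=\ln\frac Q{\eta\beta},\qquad\delta=\frac\beta{2Q\ln(1/\eta)}.
\]
The ratio $\Lambda/\ln(2L)$ is bounded in terms of $\eps$ alone. Hence, for large $\kappa$,
\begin{equation}\label{eq:coarse}
\ell_ts_t\ge32\Lambda L/\eta^3,\qquad1\le t\le T.
\end{equation}

Let $\sigma^1,\ldots,\sigma^r$ be assignments, $1\le r\le Q$. Put two variables in the same \emph{cell} if they lie in the same community and each $\sigma^j$ gives them equal values. For another assignment $\sigma$ and a variable $v$, let $\pi(v)$ be the proportion of the cell of $v$ on which $\sigma$ takes the value $\sigma_v$. Define
\[
\Ent(\sigma)=\Ent(\sigma\mid\sigma^1,\ldots,\sigma^r)=\frac1n\sum_v\ln\frac1{\pi(v)}.
\]
This is the entropy of $\sigma_v$ given the cell of $v$, for uniform $v$. It vanishes at $\sigma=\sigma^r$, and by subadditivity of entropy,
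\begin{equation}\label{eq:cont}
|\Ent(\sigma)-\Ent(\sigma')|\le H\bigl(\dist(\sigma,\sigma')/n\bigr).
\end{equation}
The numbers of true variables in the cells can be chosen in at most $(h+1)^{2^QB}=e^{o(n)}$ ways. Each choice determines $\Ent$, and is realized by at most $e^{n\Ent}$ assignments. Therefore
\begin{equation}\label{eq:count}
\#\{\sigma:\Ent(\sigma)\le x\}\le e^{xn+o(n)}.
\end{equation}
Call $\sigma$ \emph{new} on a set of variables if its restriction to that set differs from the restriction of each of $\sigma^1,\ldots,\sigma^r$.

\begin{lem}\label{lem:new}
For all large $n$, whenever $\Ent(\sigma\mid\sigma^1,\ldots,\sigma^r)\ge\beta$, the assignment $\sigma$ is new on the variables of a random clause of type $\K_t$ with probability at least $(1-6\eta)\ell_t\beta/\ln2$.
\end{lem}

\begin{proof}
Write $\ell=\ell_t$ and $s=s_t$. It suffices that $\sigma$ be new on the set formed by $s$ random variables from each part. Since $B,h\to\infty$, we may, at a total variation cost of $o(1)$, choose the communities $i_1,\ldots,i_\ell$ independently, and then $s$ variables independently from each of them. Denote these variables by $v_1,\ldots,v_{\ell s}$. Put
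\[
y(v)=\min\{\ln(1/\pi(v)),\Lambda\},\qquad W=\sum_{j=1}^{\ell s}y(v_j).
\]

Condition on the cells of the $v_j$. This determines the patterns of $\sigma^1,\ldots,\sigma^r$ on $(v_1,\ldots,v_{\ell s})$. The pattern of $\sigma$ is still random, and the conditional probability of the pattern that actually occurs is $\prod_j\pi(v_j)\le e^{-W}$. Thus any given pattern occurs together with $W\ge\Lambda$ with probability at most $e^{-\Lambda}$. Consequently,
\begin{equation}\label{eq:new}
\Pr(\sigma\text{ is new})\ge\Pr(W\ge\Lambda)-Qe^{-\Lambda}=\Pr(W\ge\Lambda)-\eta\beta.
\end{equation}

Let $y_i$ be the average of $y$ over $\C_i$. It is at most a conditional entropy of one bit, so $y_i\le\ln2$. In each cell, the truncation at $\Lambda$ affects at most one of the two values of $\sigma$. If that value has proportion $\pi$, the average over the cell decreases by $\pi\ln(e^{-\Lambda}/\pi)\le e^{-\Lambda}\le\eta\beta$. Hence
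\begin{equation}\label{eq:ybar}
\frac1B\sum_iy_i\ge(1-\eta)\beta.
\end{equation}

Put $b=4\Lambda/(\eta s)$, and let $\mathcal B$ be the event that $\sum_jy_{i_j}\ge b$. Given the communities, $W$ is a sum of independent variables in $[0,\Lambda]$. Its mean is $\mu=s\sum_jy_{i_j}$ and its variance is at most $\Lambda\mu$. On $\mathcal B$ we have $\mu\ge4\Lambda/\eta$, so Chebyshev's inequality bounds the probability that $W<\mu/2$ by $4\Lambda/\mu\le\eta$. Therefore
\begin{equation}\label{eq:W}
\Pr(W\ge\Lambda)\ge(1-\eta)\Pr(\mathcal B).
\end{equation}

We claim that $\Pr(\mathcal B)\ge(1-3\eta)\ell\beta/\ln2$. Let $u=B^{-1}\sum_i\min\{y_i,b\}$. If $\ell u\ge8b$, then Chebyshev's inequality for $\sum_j\min\{y_{i_j},b\}$ gives $\Pr(\mathcal B)\ge1-4b/(\ell u)\ge1/2$. This suffices, as $\ell\beta\le\eta$. Otherwise, by \eqref{eq:coarse},
\[
u<\frac{32\Lambda}{\eta s\ell}\le\eta\beta.
\]
By \eqref{eq:ybar} and the bound $y_i\le\ln2$, the proportion of communities with $y_i\ge b$ is then at least $x=(1-2\eta)\beta/\ln2$. Hence
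\[
\Pr(\mathcal B)\ge1-(1-x)^\ell\ge\ell x(1-\ell x/2)\ge(1-\eta)\ell x,
\]
which proves the claim. Together with \eqref{eq:new} and \eqref{eq:W}, it gives the lower bound $(1-5\eta)\ell\beta/\ln2-o(1)$, uniformly in the assignments.
\end{proof}

Let $N=2Qm$ and $\I_0=\I$. For $1\le\tau\le N$, obtain $\I_\tau$ from $\I_{\tau-1}$ by resampling the clause in a uniformly chosen position. A \emph{near-solution} of an instance is an assignment violating at most $2\delta n$ of its clauses.

\begin{lem}\label{lem:ogp}
Let $\alpha\ge(1+\eps)\aalg$, and let $A$ be any algorithm. With probability $1-e^{-\Omega(n)}$, both of the following hold.
\begin{description}
\item[(a)] There are no times $\tau_1\le\cdots\le\tau_Q$ and near-solutions $\sigma^r$ of $\I_{\tau_r}$ such that
\[
\beta\le\Ent(\sigma^r\mid\sigma^1,\ldots,\sigma^{r-1})\le(1+\eta)\beta,\qquad2\le r\le Q.
\]
\item[(b)] For all $1\le r<Q$ and $\tau_1\le\cdots\le\tau_r\le N-m$, every near-solution $\sigma$ of $\I_{\tau_r+m}$ satisfies $\Ent(\sigma\mid A(\I_{\tau_1}),\ldots,A(\I_{\tau_r}))\ge\beta$.
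\end{description}
\end{lem}

\begin{proof}
Let $X$ be a sum of independent indicators. Markov's inequality for $\eta^X$ and the choice of $\delta$ give
\begin{equation}\label{eq:chern}
\Pr(X\le2\delta Qn)\le\exp\bigl(\beta n-(1-\eta)\E X\bigr).
\end{equation}

(a) Condition on the sequence of resampled positions. The $m+N$ clauses drawn during the process remain independent, with law $P$. Fix the times, and fix assignments satisfying the entropy bounds. For a drawn clause $C$, let $J(C)$ be the set of those $r$ for which this draw is present in $\I_{\tau_r}$. Let $X$ count the drawn clauses $C$ violated by at least one $\sigma^r$ with $r\in J(C)$. If all the $\sigma^r$ are near-solutions, then $X\le2\delta Qn$.

Given its type $\K_t$ and its variables, $C$ is counted with probability $2^{-|\K_t|}$ times the number of distinct restrictions to these variables of the assignments $\sigma^r$, $r\in J(C)$. This number is at least the number of $r\in J(C)\setminus\{1\}$ for which $\sigma^r$ is new with respect to $\sigma^1,\ldots,\sigma^{r-1}$. Each $r$ belongs to exactly $m$ of the sets $J(C)$. By Lemma~\ref{lem:new},
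\[
\E X\ge(Q-1)m\sum_tp_t2^{-|\K_t|}\frac{(1-6\eta)\ell_t\beta}{\ln2}\ge(Q-1)(1-6\eta)(1+\eps)\beta n.
\]
There are polynomially many choices of times. By \eqref{eq:count}, there are at most $2^ne^{(Q-1)(1+\eta)\beta n+o(n)}$ choices of assignments. Also,
\[
1+\eta-(1-\eta)(1-6\eta)(1+\eps)\le15\eta-\eps\le-\eps/2.
\]
By \eqref{eq:chern}, the probability that (a) fails is therefore at most
\[
\exp\bigl(n(\ln2+\beta-(Q-1)\eps\beta/2+o(1))\bigr)\le\exp\bigl(n(\ln2+\beta-1+o(1))\bigr)=e^{-\Omega(n)}.
\]

(b) Fix the times. By the bounded differences inequality, with probability $1-e^{-\Omega(n)}$ the $m$ steps after $\tau_r$ resample at least $m/2$ distinct positions. Condition on such a choice of positions, on the seed of $A$, and on the process up to time $\tau_r$. By \eqref{eq:count}, at most $e^{\beta n+o(n)}$ assignments have entropy less than $\beta$. The resampled clauses of $\I_{\tau_r+m}$ are independent, with law $P$. Each of these assignments violates on average at least
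\[
\frac m2\sum_tp_t2^{-|\K_t|}\ge\frac{n\ln2}{2L}\ge10\beta n
\]
of them. By \eqref{eq:chern}, one of these assignments is a near-solution with probability at most $\exp(2\beta n-9\beta n+o(n))$. Finally, sum over the times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that $A$ is stable and that, along a subsequence, it violates fewer than $\delta n$ clauses with probability at least some $p>0$. We first show that, with probability at least $e^{-o(n)}$, it returns slowly changing near-solutions throughout the process.

A \emph{state} $x$ consists of an instance and a seed. Resampling one clause, with the seed unchanged, is a reversible Markov chain on states, and the process above is stationary. Let $(x,x')$ be two consecutive states. Let $V(x)$ be the number of clauses violated by the output $A(x)$, and put
\[
f(x)=\max\{0,\ 1-V(x)/(2\delta n)\}.
\]
Then $0\le f\le1$ and $\|f\|^2=\E f^2\ge p/4$. If $\deg v$ is the number of clauses of $x$ containing the variable $v$, then
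\[
|V(x)-V(x')|\le1+\sum_{v:\,A(x)_v\ne A(x')_v}\deg v.
\]
Since $\E\sum_v(\deg v)^2=O(n)$, stability and the Cauchy--Schwarz inequality show that the right-hand side has expectation $o(n)$. Hence $\E|f(x)-f(x')|=o(1)$.

Choose $0<\rho<1/2$ with $H(\rho)\le\eta\beta$. Call a step \emph{smooth} if $f(x)>0$, $f(x')>0$ and $\dist(A(x),A(x'))\le\rho n$. Let $\Pi$ be the transition operator of the chain with all other steps deleted. Smoothness is symmetric in $x$ and $x'$, so $\Pi$ is self-adjoint. Moreover,
\[
\langle f,\Pi f\rangle\ge\|f\|^2-\E|f(x)-f(x')|-\Pr\bigl(\dist(A(x),A(x'))>\rho n\bigr)=(1-o(1))\|f\|^2.
\]
As $N$ is even, Jensen's inequality for the spectral measure of $f$ gives
\[
\Pr(\text{all $N$ steps are smooth})\ge\langle f,\Pi^Nf\rangle\ge(1-o(1))^N\|f\|^2=e^{-o(n)}.
\]
For large $n$ in the subsequence, there is thus an outcome in which all steps are smooth and both assertions of Lemma~\ref{lem:ogp} hold. In this outcome, every $A(\I_\tau)$ is a near-solution of $\I_\tau$.

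Put $\tau_1=0$. Given $\tau_1,\ldots,\tau_r$ with $r<Q$, write $\sigma^j=A(\I_{\tau_j})$, and let $\tau_{r+1}$ be the first $\tau>\tau_r$ for which $\Ent(A(\I_\tau)\mid\sigma^1,\ldots,\sigma^r)\ge\beta$. By Lemma~\ref{lem:ogp}(b), this time exists and is at most $\tau_r+m$. The entropy is $0$ at time $\tau_r$, and by \eqref{eq:cont} it changes by at most $\eta\beta$ in each step. So at time $\tau_{r+1}$ it lies in $[\beta,(1+\eta)\beta]$. The assignments $\sigma^1,\ldots,\sigma^Q$ contradict Lemma~\ref{lem:ogp}(a).
\end{proof}

\section{Conclusions}\label{sec:concl}

For coarse clause types and communities of size $n^{o(1)}$, we have determined the threshold for stable algorithms up to a factor $1\pm\eps$. It is the density at which the last community to be assigned runs out of assignments. A clause constrains each of its $\ell$ communities when that community comes last, but it is counted only once in the expected number of solutions. This is the source of the factor $\bar\ell$.

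Theorem~\ref{thm:hard} does not exclude unstable polynomial-time algorithms, and several other questions remain. What is the threshold for types with a small part, such as $(k-1,1)$? Can $\aalg$ be approached in polynomial time when $h$ is much larger than $\ln n$? What changes if the communities have different sizes, so that the order in which they are assigned matters?

\begin{thebibliography}{99}

\bibitem{AHMU} D. Achlioptas, S. H. Hassani, N. Macris, and R. Urbanke, ``Bounds for random constraint satisfaction problems via spatial coupling'', \emph{Proc. SODA} (2016).

\bibitem{AP} D. Achlioptas and Y. Peres, ``The threshold for random $k$-SAT is $2^k\log2-O(k)$'', J. Amer. Math. Soc. 17 (2004), 947--973.

\bibitem{AV} D. Achlioptas and F. Vorobyev, ``The random $k$-SAT threshold'', arXiv:2612.21251 (2026).

\bibitem{AGL} C. Ans\'otegui, J. Gir\'aldez-Cru, and J. Levy, ``The community structure of SAT formulas'', \emph{Proc. SAT} (2012), 410--423.

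\bibitem{BBS} D. Barak-Pelleg, D. Berend, and J. C. Saunders, ``A model of random industrial SAT'', arXiv:1908.00089.

\bibitem{BH} G. Bresler and B. Huang, ``The algorithmic phase transition of random $k$-SAT for low degree polynomials'', \emph{Proc. FOCS} (2021); arXiv:2106.02129.

\bibitem{Car} G. Carenini, Electronic Colloquium on Computational Complexity, Report TR26-229 (2026).

\bibitem{CO} A. Coja-Oghlan, ``A better algorithm for random $k$-SAT'', SIAM J. Comput. 39 (2010), 2823--2864.

\bibitem{DW} A. Dhawan and Y. Wang, ``The low-degree hardness of finding large independent sets in sparse random hypergraphs'', arXiv:2404.03842.

\bibitem{GS} D. Gamarnik and M. Sudan, ``Limits of local algorithms over sparse random graphs'', Ann. Probab. 45 (2017), 2353--2376.

\bibitem{GSz} R. Ganian and S. Szeider, ``Community structure inspired algorithms for SAT and \#SAT'', \emph{Proc. SAT} (2015).

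\bibitem{GL} J. Gir\'aldez-Cru and J. Levy, ``A modularity-based random SAT instances generator'', \emph{Proc. IJCAI} (2015), 1952--1958.

\bibitem{GM} G. R. Grimmett and C. J. H. McDiarmid, ``On colouring random graphs'', Math. Proc. Cambridge Philos. Soc. 77 (1975), 313--324.

\bibitem{HS} B. Huang and M. Sellke, ``Strong low degree hardness for stable local optima in spin glasses'', arXiv:2501.06427.

\bibitem{Li} C. Li, J. Chung, S. Mukherjee, M. Vinyals, N. Fleming, A. Kolokolova, A. Mu, and V. Ganesh, ``On the hierarchical community structure of practical Boolean formulas'', arXiv:2103.14992.

\bibitem{MFS} N. Mull, D. J. Fremont, and S. A. Seshia, ``On the hardness of SAT with community structure'', \emph{Proc. SAT} (2016); arXiv:1602.08620.

\bibitem{New} Z. Newsham, V. Ganesh, S. Fischmeister, G. Audemard, and L. Simon, ``Impact of community structure on SAT solver performance'', \emph{Proc. SAT} (2014), 252--268.

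\bibitem{VY} N. Varma and Y. Yoshida, ``Average sensitivity of graph algorithms'', \emph{Proc. SODA} (2021).

\bibitem{Wein} A. S. Wein, ``Optimal low-degree hardness of maximum independent set'', arXiv:2010.06563.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:exp}}\label{app}

Let $q=h^{-1}\sum_vz_v$. Comparing sampling with and without replacement, we get $|e_a(z)-q^a|\le a^2/h$. Each value $x$ of $q$ has probability at most $e^{-hI(x)}$, where
\[
I(x)=\ln2-H\Bigl(\frac{1+x}2\Bigr)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\]
The coefficients of this series are positive and sum to $\ln2$. Put $\theta=(\ln2-\gamma_0)/2$, so that $0<\theta<1/2$. Choose $d\ge\max\{4,2M+2\}$ so large that the coefficients of degree at most $d$ sum to at least $\gamma_0+\theta$. The series of $I(x)-\theta x^2$ still has positive coefficients, and therefore
\[
I(x)\ge\theta x^2+\gamma_0|x|^d,\qquad|x|\le1.
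\]

Let $a\ge d$. The values $|q|>h^{-1/4}$ contribute at most $(h+1)e^{a^2}e^{-\theta\sqrt h}$ to $\E(e^{\gamma_0h|e_a|}-1)$. If $|q|\le h^{-1/4}$, then $h|e_a|\le1+a^2$, so that $e^{\gamma_0h|e_a|}-1=O(h|e_a|)$. By \eqref{eq:orth}, these values contribute
\[
O\Bigl(h\binom ha^{-1/2}\Bigr)=O(h^{1-d/2})=O(h^{-M}).
\]
This proves the lemma. \qed

\end{document}
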